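# On the Robustness of Stochastic Mathematical Programs with Nonmonotone Equilibrium Constraints and Additive Noise: A Sharp Error Bound in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stochastic mathematical program with equilibrium constraints (SMPEC) whose lower level need not be monotone and may have any number of solutions, so that the cost of a design can jump. We assume that equilibria exist and are bounded, that the lower-level set is convex and semialgebraic, and that the data are bounded and Lipschitz. The lower-level mapping is $C^{1,1}$ in the response and is shifted by compactly supported noise with a bounded density. We prove that the expected oscillation of the cost under perturbations of size $\varepsilon$ is $O(\varepsilon)$. Hence the expected cost is Lipschitz in the design, and a change of distribution moves the optimal value by at most a constant times the Prokhorov distance. We derive consequences for stationary solutions, conditional value-at-risk, multiple objectives and sampling. With $k$ additional recourse variables, a one-sided bound holds for $C^r$ data when $r>k+2$. For lower levels of dimension at least two, the bounds fail for every $k\ge0$ and $1\le r<k+2$.

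**Keywords:** Stochastic mathematical program with equilibrium constraints, Multiple equilibria, Solution stability, Error bound, Sard-type theorem

## 1 Introduction

Many systems respond to a design with one of several equilibria. Examples are traffic networks with several user classes, structures that buckle, and markets with increasing returns. An arbitrarily small change in the data can then destroy the equilibrium on which a design relies. When the data are random, it is natural to ask whether such events also make the average performance unreliable.

The SMPEC model is due to Patriksson and Wynter [1]. Cromvik and Patriksson [2] studied its robustness to changes in the probability distribution. Their results are qualitative. They require a strictly monotone lower level for global optima and a strongly monotone one for stationary solutions, so the equilibrium is unique.

We show that additive noise with a bounded density can replace these requirements, and that it yields a linear rate. Let $\varphi(x,\omega)$ be the cost of the best equilibrium for design $x$ in scenario $\omega$. Suppose that the lower-level mapping is $C^{1,1}$ in the response and that the remaining conditions of Assumption A below hold. Our main result is
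$$\mathbb E\sup_{|x'-x|\le\varepsilon,\ |\omega'-\omega|\le\varepsilon}|\varphi(x',\omega')-\varphi(x,\omega)|\le c\,\varepsilon .$$
No constraint qualification is assumed, and the mapping and the objective need not be semialgebraic or otherwise tame.

A one-sided version holds for every $C^r$ program with $m$ equality constraints on a cube of dimension $m+k$, provided that $r>k+2$: relaxing the constraints by $\varepsilon$ gains $O(\varepsilon)$ on average over the right-hand side. For $m\ge2$ the threshold $k+2$ cannot be lowered. It exceeds the threshold in Sard's theorem by one derivative.

Earlier analyses of SMPECs rely on uniqueness, constraint qualifications or linear structure; see [3–5]. Recent consistency results for stationary points [6, 7] concern locally Lipschitz losses, whereas $\varphi$ may be discontinuous. Discontinuous integrands have been treated when the jumps have a known structure, as in linear mixed-integer recourse [8] and in o-minimal classes [9].

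The classical tool for general equilibria is Sard's theorem, as used by Debreu [10]. It gives continuity almost everywhere, but no rate. Its quantitative version [11] measures neighborhoods of the critical values, and even for $C^\infty$ data their $\varepsilon$-neighborhood need not have volume $O(\varepsilon)$. We must therefore show that most critical values have little effect on the cost.

The closest geometric results bound the average number of components of the fibers of a smooth map. They go back to Kronrod and Vitushkin; see [11–14]. Slicing turns such bounds into perimeter bounds for images, but finite perimeter controls neither $\varepsilon$-neighborhoods nor perturbations of the map. In Section 7 we use Yomdin's polynomial approximation method and the coarse component count of [15]. Solutions that survive all small perturbations were introduced by Fort [16]. The use of oscillations to compare distributions follows [17], and our smoothing follows [18].

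Section 2 describes the model and Section 3 proves the error bound. Sections 4–6 apply it to stability, to risk and multiple objectives, and to sampling. Section 7 treats recourse, Section 8 proves sharpness, and Section 9 concludes.

## 2 Stochastic Mathematical Programs with Equilibrium Constraints

### 2.1 The Model

Let $\mathbb B$ denote the closed unit ball. A scenario is $\omega=(\xi,\eta)\in\Omega=\Xi\times E$, where $\Xi$ is a closed subset of a Euclidean space and $E\subset\mathbb R^m$ is compact. With $N_C$ the normal cone mapping of $C\subseteq\mathbb R^m$, put
$$S(x,\omega)=\{y\mid \eta-F(x,y,\xi)\in N_C(y)\},\qquad \varphi(x,\omega)=\min_{y\in S(x,\omega)}f(x,y,\omega).$$
For a Borel probability measure $Q$ on $\Omega$, consider
$$(\mathrm{SMPEC}_Q)\qquad \min_{x\in X}\ \Phi_Q(x):=\mathbb E_Q[\varphi(x,\omega)],$$
with optimal value $\operatorname{val}(Q)$. This is the optimistic interpretation adopted in [2]. The true distribution is denoted by $P$, and $X^+:=X+\mathbb B$.

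**Assumption A**

- (A1) $X\subset\mathbb R^n$ is nonempty, compact and convex. The set $C$ is closed, convex and semialgebraic, for example a polyhedron.
- (A2) For some $R$, we have $\emptyset\ne S(x,\omega)\subseteq R\mathbb B$ on $X^+\times\Omega$.
- (A3) For $x\in X^+$, $y\in(R+1)\mathbb B$ and $\omega\in\Omega$, the functions $F$ and $f$ are bounded and Lipschitz. The Jacobian $\nabla_yF$ exists and is Lipschitz in $y$, uniformly in $(x,\xi)$.
- (A4) Under $P$, the conditional law of $\eta$ given $\xi$ has a density $p(\eta\mid\xi)\le\kappa$.

Given (A3), condition (A2) is automatic when $C\subseteq R\mathbb B$ is nonempty. Since $S$ is bounded and has a closed graph, $\varphi$ is lower semicontinuous. By Fatou's lemma, $(\mathrm{SMPEC}_Q)$ has a solution for every $Q$.

In proofs we normalize $0\le f\le1$ and extend $f$ to all $\eta\in\mathbb R^m$ with the same bounds. The letter $c$ denotes constants that depend only on the sets and bounds in the assumptions.

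### 2.2 Reduction to Square Systems

Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, let $R'=\sup|\eta|+\sup|F|$, and put
$$M=\{(y,v)\mid v\in N_C(y),\ |y|\le R,\ |v|\le R'\}.$$

**Lemma 2.1 (Parametrization)** *For each integer $r\ge1$, the set $M$ is the union of the images of finitely many $r$ times continuously differentiable maps $(y_j,v_j):\mathbb T^m\to M$.*

**Proof.** The set $M$ is compact and semialgebraic. Since $y$ is the projection of $y+v$ onto $C$, the map $(y,v)\mapsto y+v$ is injective on $M$, and so $\dim M\le m$. By the Yomdin–Gromov lemma [19], such a set is a finite union of images of $(0,1)^m$ under maps with bounded derivatives up to order $r+1$. Extend these maps to the closed cube and compose them with $s\mapsto(\sin^2\pi s_1,\dots,\sin^2\pi s_m)$. $\square$

For continuous $G$ and $h$ on a compact domain, with $0\le h\le1$, define
$$V(G,h;\eta)=\min\big(\{h(s)\mid G(s)=\eta\}\cup\{1\}\big).$$
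Put $G_j^{x,\xi}(s)=F(x,y_j(s),\xi)+v_j(s)$ and $h_j^{x,\xi}(s)=f(x,y_j(s),\xi,G_j^{x,\xi}(s))$. By (A2),
$$\varphi(x,\omega)=\min_j V(G_j^{x,\xi},h_j^{x,\xi};\eta).\tag{1}$$

## 3 An Error Bound in the Mean

We compare the best value of an approximate solution with the value that survives every small perturbation of the equations:
$$\begin{aligned}V^-_\varepsilon(\eta)&=\min\big(\{h(s)\mid |G(s)-\eta|\le\varepsilon\}\cup\{1\}\big),\\ V^+_\varepsilon(\eta)&=\sup\{V(\hat G,h;\eta)\mid \hat G\text{ continuous},\ \sup|\hat G-G|\le\varepsilon\}.\end{aligned}$$
Both functions are lower semicontinuous, and $V^-_\varepsilon\le V(\hat G,h;\cdot)\le V^+_\varepsilon$ for every such $\hat G$.

**Theorem 3.1 (Mean Error Bound for Square Systems)** *Let $G:\mathbb T^m\to\mathbb R^m$, its Jacobian $DG$, and $h:\mathbb T^m\to[0,1]$ be $L$-Lipschitz, where $L\ge1$. Then, with $c_m$ depending only on $m$,*
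$$\int_{\mathbb R^m}(V^+_\varepsilon-V^-_\varepsilon)\,d\eta\le c_mL^m\varepsilon,\qquad 0<\varepsilon\le1.$$

**Proof.** Replacing $(G,h,\varepsilon)$ by $(G/L,\ 1-(1-h)/L,\ \varepsilon/L)$ reduces the claim to $L=1$. Suppose first that $m\ge2$, and let $\lambda(s)\le1$ be the *second smallest* singular value of $DG(s)$.

*Step 1: Two small singular values.* Let $Z=\{s\mid\lambda(s)\le6\sqrt\varepsilon\}$. Cover $Z$ by at most $c\varepsilon^{-m/2}$ balls of radius $\sqrt\varepsilon$ centered in $Z$. On each ball, $G$ is within $\varepsilon/2$ of its linearization at the center. The $\varepsilon$-neighborhood of the image therefore lies in a box with $m-2$ sides of length $c\sqrt\varepsilon$ and two sides of length $c\varepsilon$. Thus
$$\operatorname{vol}(G(Z)+\varepsilon\mathbb B)\le c\,\varepsilon^{-m/2}\varepsilon^{(m-2)/2}\varepsilon^2=c\,\varepsilon .$$

By Vitali's covering lemma, the complement of $Z$ is covered by balls $B_i$ with centers $s_i\notin Z$ and radii $\lambda(s_i)/24$, such that the concentric balls five times smaller are disjoint. Hence $\sum_i\lambda(s_i)^m\le c$. Define $V_B$ like $V^-_\varepsilon$, but with $s$ restricted to $B$. Then
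$$V^+_\varepsilon-V^-_\varepsilon\le \mathbf 1_{G(Z)+\varepsilon\mathbb B}+\sum_i[V^+_\varepsilon-V_{B_i}]_+ .$$
It suffices to prove, for $B=B_i$ and $\lambda=\lambda(s_i)$, that
$$\int[V^+_\varepsilon-V_B]_+\,d\eta\le c\,\varepsilon\lambda^m.\tag{2}$$

*Step 2: Straightening $m-1$ equations.* Choose orthonormal coordinates in the domain and in the range so that $s_i=0$, $G(0)=0$ and $DG(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, where $1\ge\lambda_1\ge\dots\ge\lambda_{m-1}=\lambda\ge\lambda_m\ge0$. Write $G=(H,a)$ with $a$ scalar. Put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{m-1}),\qquad T(s)=(\Lambda^{-1}H(s),s_m).$$
On $(\lambda/2)\mathbb B$ we have $\|DT-\mathrm{Id}\|\le1/2$ and $|\nabla a|\le3\lambda/2$. By the contraction principle, $T$ has a 2-Lipschitz inverse $\chi:(\lambda/4)\mathbb B\to(\lambda/2)\mathbb B$. Moreover, $T(B)\subseteq(\lambda/16)\mathbb B$. In the new coordinates $H(\chi(u,t))=\Lambda u$, the function $a\circ\chi$ is $3\lambda$-Lipschitz, and $h\circ\chi$ is 2-Lipschitz.

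Let $\delta=\varepsilon/\lambda<\lambda/36$ and $I=[-\lambda/16,\lambda/16]$. Write $\eta=(\Lambda u,\eta_m)$. For $|u|\le\lambda/10$ and $t\in I$, put $a_u(t)=a(\chi(u,t))$ and $h_u(t)=h(\chi(u,t))$.

If $V_B(\eta)<1$, the minimum is attained at a point $\chi(u_0,t_0)$ with $|(u_0,t_0)|\le\lambda/16$ and $|u-u_0|\le\delta$. Therefore
$$|u|\le\lambda/10,\qquad |a_u(t_0)-\eta_m|\le4\varepsilon,\qquad h_u(t_0)\le V_B(\eta)+2\delta.\tag{3}$$

*Step 3: The remaining equation.* Fix $u$ and $\tau$. We claim that, if
$$V_B(\eta)+2\delta<\tau<V^+_\varepsilon(\eta)-2\delta,\tag{4}$$
then $\eta_m$ is within $4\varepsilon$ of an endpoint of the interval $a_u(J)$, for some component $J$ of $\{t\in I\mid h_u(t)<\tau\}$.

Indeed, (3) applies, so some component $J$ contains $t_0$. If the claim fails for this $J$, there are $t_1,t_2\in J$ with $a_u(t_1)<\eta_m-4\varepsilon$ and $a_u(t_2)>\eta_m+4\varepsilon$. Assume $t_1<t_2$; the other case is symmetric.

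Let $\hat G=(\hat H,\hat a)$ be continuous and within $\varepsilon$ of $G$. The cylinder $(u+\delta\mathbb B)\times[t_1,t_2]$ lies in $(\lambda/4)\mathbb B$. With $s=\chi(u',t)$, it is mapped into itself by
$$(u',t)\mapsto\Big(u-\Lambda^{-1}(\hat H-H)(s),\ \operatorname{proj}_{[t_1,t_2]}\big(t-\hat a(s)+\eta_m\big)\Big).$$
Brouwer's theorem gives a fixed point. Since $|\hat a(s)-a_u(t)|\le\varepsilon+3\lambda\delta=4\varepsilon$, it has $t_1<t<t_2$. Hence $\hat G(s)=\eta$, while $h(s)<\tau+2\delta$. As $\hat G$ was arbitrary, $V^+_\varepsilon(\eta)\le\tau+2\delta$. This contradicts (4) and proves the claim.

*Step 4: Integration.* The number $\nu(\tau)$ of components of $\{h_u<\tau\}$ is at most $1+\#\{h_u=\tau\}$. By Banach's indicatrix formula,
$$\int_0^1\nu(\tau)\,d\tau\le1+\int_I|h_u'|\,dt\le5/4 .$$
By Step 3, the values $\eta_m$ satisfying (4) have measure at most $16\varepsilon\nu(\tau)$. Integration over $\tau$ gives
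$$\int[V^+_\varepsilon-V_B-4\delta]_+\,d\eta_m\le20\varepsilon .$$
By (3), the values $\eta_m$ with $V_B<1$ lie in an interval of length $3\lambda^2/8+8\varepsilon\le\lambda^2$. Consequently
$$\int[V^+_\varepsilon-V_B]_+\,d\eta_m\le20\varepsilon+4\delta\lambda^2\le24\varepsilon .$$
Finally, $\Lambda u$ ranges over a set of volume at most $c\lambda^{m-1}\det\Lambda\le c\lambda^m$. This proves (2).

For $m=1$, apply Step 3 and the integration over $\tau$ directly, with $I=[0,1]$, $a_u=G$, $h_u=h$ and $\delta=0$. $\square$

For $(x,\omega)\in X^+\times\Omega$, define the oscillation
$$o_\varepsilon(x,\omega)=\sup\{|\varphi(x',\omega')-\varphi(x,\omega)|:\ (x',\omega')\in X^+\times\Omega,\ |x'-x|\le\varepsilon,\ |\omega'-\omega|\le\varepsilon\}.$$
As a partial supremum of a Borel function, it is universally measurable.

**Theorem 3.2 (Mean Error Bound for Equilibria)** *Let (A1)–(A3) hold. For all $x\in X^+$, $\xi\in\Xi$ and $\varepsilon>0$,*
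$$\int_Eo_\varepsilon(x,\xi,\eta)\,d\eta\le c\,\varepsilon.\tag{5}$$
*If (A4) also holds, then $\mathbb E_P[o_\varepsilon(x,\omega)]\le c\,\varepsilon$.*

**Proof.** Since $o_\varepsilon\le1$, we may assume that $\varepsilon$ is small. By Lemma 2.1 with $r=2$, the pairs $(G_j^{x,\xi},h_j^{x,\xi})$ satisfy the hypotheses of Theorem 3.1 with a common $L$.

For $(x',\omega')$ as in the definition of $o_\varepsilon$, the pair $(G_j^{x',\xi'}+\eta-\eta',\,h_j^{x',\xi'})$ is uniformly within $c_1\varepsilon$ of $(G_j^{x,\xi},h_j^{x,\xi})$, for a constant $c_1$. Its value at $\eta$ is the $j$th term in the formula (1) for $\varphi(x',\omega')$. Hence
$$o_\varepsilon(x,\omega)\le 2c_1\varepsilon+\sum_j(V^+_{j,c_1\varepsilon}-V^-_{j,c_1\varepsilon})(\eta).$$
Theorem 3.1 gives (5), and conditioning on $\xi$ gives the last statement. $\square$

Replacing $f$ by $-f$ gives the same bound for the worst equilibrium.

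## 4 Solution Stability

### 4.1 Stability of Globally Optimal Solutions

Let $d$ denote the Prokhorov distance, which metrizes weak convergence.

**Theorem 4.1 (Stability of Global Optima)** *Let Assumption A hold. For every probability measure $Q$ on $\Omega$ and all $x,x'\in X^+$,*
$$|\Phi_P(x)-\Phi_Q(x')|\le c\,\big(|x-x'|+d(P,Q)\big).$$
*In particular, $\Phi_P$ is Lipschitz, $|\operatorname{val}(P)-\operatorname{val}(Q)|\le c\,d(P,Q)$, and every solution to $(\mathrm{SMPEC}_Q)$ is $2c\,d(P,Q)$-optimal in $(\mathrm{SMPEC}_P)$.*

**Proof.** Let $\varepsilon>\max\{|x-x'|,d(P,Q)\}$. By Strassen's theorem [20], there is a coupling $(\omega,\omega')$ of $P$ and $Q$ with $\Pr(|\omega-\omega'|>\varepsilon)\le\varepsilon$. Then
$$\mathbb E|\varphi(x,\omega)-\varphi(x',\omega')|\le\mathbb E_P[o_\varepsilon(x,\omega)]+\varepsilon\le c\,\varepsilon,\tag{6}$$
and all the statements follow. $\square$

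Thus, if $P_i\to P$ weakly, limit points of optimal designs are optimal. Note that $Q$ may be discrete.

**Example 4.1** Lipschitz continuity cannot be improved to differentiability or Clarke regularity. Let $X=[-\frac14,\frac14]$, $C=[-2,2]$,
$$F=-(y^2-1)^2+x\sin(\pi y/2),\qquad f=[y^2-3]_+,$$
and let $\eta$ be uniform on $[-\frac12,\frac12]$. The point $y=2$ is always an equilibrium, with cost 1. All other equilibria have cost 0, and they exist exactly when $\eta\le|x|$. Hence $\Phi_P(x)=\frac12-|x|$ on $X$.

### 4.2 Stability of Stationary Solutions

For a function $\Psi$ that is Lipschitz near $X$, call $x\in X$ *stationary* if $0\in\partial\Psi(x)+N_X(x)$, where $\partial$ is the Clarke generalized gradient [21]. Theorem 4.1 makes this notion available for $\Phi_P$. The weak stationarity of [2], which places $\partial$ inside the expectation, ignores the jumps and is unsuitable here.

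**Example 4.2** Let $X=[\frac14,\frac34]$, $C=[0,1]$, $F=x$ and $f=x+2y$, with $\eta$ uniform on $[0,1]$. Then $\varphi=x+2\cdot\mathbf 1_{\{\eta>x\}}$ and $\Phi_P=2-x$. The only stationary solution is $\frac34$. Since $\nabla_x\varphi=1$ almost surely, the only weakly stationary one is the maximizer $\frac14$. For an empirical measure, every sample point in $X$ is a strict local minimizer.

Discrete approximations therefore have to be smoothed. Fix a $C^\infty$ probability density $\theta$ supported in $\mathbb B$. For $0<\delta<1$, put $\Psi^\delta(x)=\int\Psi(x+\delta u)\theta(u)\,du$.

**Theorem 4.2 (Stability of Stationary Solutions)** *Let Assumption A hold, together with one of the following conditions.*

*(a) The measures $P_i$ have the same $\xi$-marginal as $P$, their conditional densities $p_i$ converge uniformly to $p$, and $x_i$ is stationary for $\Phi_{P_i}$.*

*(b) The measures $P_i$ are arbitrary, $\delta_i\to0$, $d(P,P_i)/\delta_i\to0$, and $x_i$ is stationary for $\Phi_{P_i}^{\delta_i}$.*

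*Then every limit point of $\{x_i\}$ is stationary for $\Phi_P$.*

**Proof.** Pass to a subsequence with $x_i\to\bar x$.

(a) By (5), the function $\Phi_{P_i}-\Phi_P$ has a Lipschitz constant $e_i\le c\sup|p_i-p|\to0$. Hence $\partial\Phi_{P_i}(x_i)\subseteq\partial\Phi_P(x_i)+e_i\mathbb B$. The conclusion follows because $\partial\Phi_P$ is bounded, and both $\partial\Phi_P$ and $N_X$ have closed graphs.

(b) We have
$$\nabla\Psi^\delta(x)=-\delta^{-1}\int\Psi(x+\delta u)\nabla\theta(u)\,du.\tag{7}$$
By Theorem 4.1, $\sup_X|\nabla\Phi_{P_i}^{\delta_i}-\nabla\Phi_P^{\delta_i}|\to0$. The vector $\nabla\Phi_P^{\delta_i}(x_i)$ is an average of gradients of $\Phi_P$ over $x_i+\delta_i\mathbb B$. Since $\partial\Phi_P$ is upper semicontinuous with compact convex values, these vectors are bounded and their limit points lie in $\partial\Phi_P(\bar x)$. Now pass to the limit in $-\nabla\Phi_{P_i}^{\delta_i}(x_i)\in N_X(x_i)$. $\square$

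## 5 Risk and Multiple Objectives

We next consider the two extensions proposed in [2]. For $0\le\beta<1$, the conditional value-at-risk is
$$\mathrm{CVaR}_Q(x)=\min_\gamma\ \gamma+(1-\beta)^{-1}\mathbb E_Q[\varphi(x,\omega)-\gamma]_+ .$$
For a vector objective $f=(f_1,\dots,f_q)$, let $\mathcal A_Q(x)$ be the set of vectors $\mathbb E_Q[f(x,y(\omega),\omega)]$, where $y(\cdot)$ ranges over the measurable selections of $S(x,\cdot)$.

**Theorem 5.1 (Stability of Risk and of Attainable Sets)** *Let Assumption A hold, in the vector case for each $f_i$. For every $Q$ and all $x,x'\in X$,*
$$|\mathrm{CVaR}_P(x)-\mathrm{CVaR}_Q(x')|\le\frac c{1-\beta}\big(|x-x'|+d(P,Q)\big),$$
*and the Hausdorff distance between $\mathcal A_P(x)$ and $\mathcal A_Q(x)$ is at most $c\,d(P,Q)$.*

**Proof.** The first statement follows from (6), because $[\,\cdot-\gamma]_+$ is 1-Lipschitz.

For a unit vector $\mu$, measurable selection gives
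$$\inf_{a\in\mathcal A_Q(x)}\mu^Ta=\mathbb E_Q\Big[\min_{y\in S(x,\omega)}\mu^Tf\Big].$$
Theorem 4.1 applies to $\mu^Tf$ with a constant independent of $\mu$. The closed convex hulls of the two sets are therefore within $c\,d(P,Q)$ of each other.

The integral of a set-valued map over an atomless measure is convex [22], so $\mathcal A_P(x)$ is convex. Each atom of $Q$ has mass at most $c\,d(P,Q)$, by (A4) and the inequality $Q(\{\omega\})\le P(\omega+\varepsilon\mathbb B)+\varepsilon$ for $\varepsilon>d(P,Q)$. By the Shapley–Folkman lemma [23], a finite sum of sets in $\mathbb R^q$ is within $q$ times their largest diameter of its convex hull. Exhausting the atoms by finite sets shows that $\mathcal A_Q(x)$ is within $c\,d(P,Q)$ of its convex hull. $\square$

Consequently, a design that is weakly Pareto optimal under $Q$ has a response under $P$ that no feasible solution improves in every objective by more than $O(d(P,Q))$.

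## 6 Convergence of a Discretization Scheme

Let $\hat P_N$ be the empirical measure of $N$ independent samples from $P$, and write $\Phi_N=\Phi_{\hat P_N}$. Let $X^*$ be the solution set of $(\mathrm{SMPEC}_P)$.

**Theorem 6.1 (Sample Average Approximation)** *Let Assumption A hold.*

*(a) We have $\mathbb E\sup_X|\Phi_N-\Phi_P|\le c/\sqrt N$. Moreover, $\sqrt N(\operatorname{val}(\hat P_N)-\operatorname{val}(P))$ converges in distribution to $\min_{X^*}\mathcal Z$, where $\mathcal Z$ is a continuous centered Gaussian process with the covariances of $\varphi(\cdot,\omega)$.*

*(b) Let $\delta_N\to0$ and $N\delta_N/\log N\to\infty$. Almost surely, every limit point of stationary solutions for $\Phi_N^{\delta_N}$ is stationary for $\Phi_P$.*

**Proof.** (a) Take an $\varepsilon$-net $\{x_j\}$ of $X$ with at most $c\varepsilon^{-n}$ points. The brackets $\varphi(x_j,\cdot)\pm o_\varepsilon(x_j,\cdot)$ cover the class $\{\varphi(x,\cdot)\}_{x\in X}$. By Theorem 3.2 and $o_\varepsilon\le1$, their $L^2(P)$-size is at most $c\sqrt\varepsilon$.

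The bracketing entropy integral is thus finite. This gives the moment bound and $\sqrt N(\Phi_N-\Phi_P)\Rightarrow\mathcal Z$ in the uniform norm [24, Theorems 2.14.2 and 2.5.6]. The limit is continuous, since $\mathbb E|\varphi(x,\omega)-\varphi(x',\omega)|^2\le c|x-x'|$. The delta method for the infimum functional [9, Theorem 4.4] completes the proof.

(b) Write $\delta=\delta_N$. By (7) and $\int\nabla\theta=0$, the gradient $\nabla\Phi_N^\delta(x)$ is the sample mean of
$$g(x,\omega)=-\delta^{-1}\int[\varphi(x+\delta u,\omega)-\varphi(x,\omega)]\nabla\theta(u)\,du .$$
Here $|g|\le c/\delta$, and $\mathbb E|g|\le c$ by Theorem 3.2. Hence $\mathbb E|g|^2\le c/\delta$. For $0<t\le1$, Bernstein's inequality gives
$$\Pr\big(|\nabla\Phi_N^\delta(x)-\nabla\Phi_P^\delta(x)|>t\big)\le2n\exp(-N\delta t^2/c).$$
The function $g(\cdot,\omega)$ is $c\delta^{-2}$-Lipschitz, so for fixed $t$ it suffices to consider a net of size polynomial in $N$. By the Borel–Cantelli lemma, $\sup_X|\nabla\Phi_N^\delta-\nabla\Phi_P^\delta|\to0$ almost surely. Conclude as in Theorem 4.2(b). $\square$

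## 7 Equilibrium Constraints with Recourse

If $k$ further decisions are made after $\omega$ is observed, the systems in (1) have more unknowns than equations, and a different argument is needed. For real $r\ge1$, the class $C^r$ consists of the functions whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r+1-\lceil r\rceil$. Put $D=[0,1]^{m+k}$.

### 7.1 A Coarse Count of Components

For $W:D\to\mathbb R^m$ and $z\in\mathbb R^m$, let
$$g_z(s)=\max\{|W_1(s)-z_1|,\dots,|W_{m-1}(s)-z_{m-1}|,\ W_m(s)-z_m\},\qquad U_\ell=\{g_z\le\ell\}.$$
For $0<\ell<\ell'$, let $\nu_z(\ell,\ell')$ be the number of components of $U_{\ell'}$ that meet $U_\ell$.

We use two facts about semialgebraic sets of bounded complexity. They have a bounded number of components. Furthermore, if such a set in $\mathbb R^q$ has measure zero and diameter at most $\rho$, its $\ell$-neighborhood has volume at most $c\ell(\rho+\ell)^{q-1}$; see [11, 25].

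**Lemma 7.1 (Coarse Count)** *Let $r>k+2$, $\|W\|_{C^r}\le L$ and $1<b\le5/4$, and let $\Pi\subset\mathbb R^m$ be a bounded box. For each $\ell>0$, the function $z\mapsto\nu_z(\ell,b\ell)$ has a measurable majorant on $\Pi$ with integral at most $c=c(m,k,r,L,b,\Pi)$.*

**Proof.** For $\ell$ above a constant $\ell_0$, we have $U_\ell=D$ and the count is 1. Let $\ell\le\ell_0$.

*Step 1: Approximation.* Divide $D$ into congruent closed cubes of side $\rho\asymp\ell^{1/r}$; then $\ell\le c\rho$. On each cube, use tensor-product Lagrange interpolation of degree $\lceil r\rceil$ at equally spaced nodes. This gives a continuous, piecewise polynomial $\tilde W$. For a suitable constant in the choice of $\rho$, the error is at most $(b-1)\ell/2$.

Define $\tilde g_z$ and $\tilde U$ from $\tilde W$, and put $\alpha=(1+b)\ell/2$. Then
$$U_\ell\subseteq\tilde U_\alpha\subseteq U_{b\ell},\qquad U_{2b\ell}\subseteq\tilde U_{3\ell}.\tag{8}$$
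Call a cube *good* if, for each of its closed faces $\sigma$, including the cube itself, the inclusion $\tilde U_\alpha\cap\sigma\subseteq\tilde U_{3\ell}\cap\sigma$ induces a bijection of components. Otherwise call it *bad*.

*Step 2: Components merge only in bad cubes.* Let $\Gamma$ be a component of $\tilde U_\alpha$ that meets only good cubes. By a *piece* we mean a component of $\tilde U_{3\ell}\cap K$ for some cube $K$.

If a piece $Y\subseteq K$ meets $\Gamma$, then $K$ is good. Thus $Y\cap\tilde U_\alpha$ is connected, and so lies in $\Gamma$. Suppose that $Y$ meets another piece $Y'\subseteq K'$. Then $Y\cap Y'$ contains a component of $\tilde U_{3\ell}\cap K\cap K'$. Since $K\cap K'$ is a face of $K$, this component contains a point of $\tilde U_\alpha$, which must lie in $\Gamma$. So $Y'$ also meets $\Gamma$.

The pieces meeting $\Gamma$ therefore make up a component of $\tilde U_{3\ell}$, and it contains no component of $\tilde U_\alpha$ other than $\Gamma$.

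By (8), at least $\nu_z(\ell,b\ell)$ components of $\tilde U_\alpha$ meet $U_\ell$, and at most $\nu_z(2\ell,2b\ell)$ components of $\tilde U_{3\ell}$ do so. Each bad cube meets at most $c$ components of $\tilde U_\alpha$. Hence
$$\nu_z(\ell,b\ell)\le\nu_z(2\ell,2b\ell)+c\,\#\{\text{bad cubes}\}.\tag{9}$$

*Step 3: A cube is bad for few $z$.* Fix a cube $K$. For nonempty $I\subseteq\{1,\dots,m\}$, let $\Sigma_I\subset\mathbb R^I$ be the set of critical values of the restrictions of $\tilde W_I$ to the relatively open faces of $K$. Here critical means that the differential is not onto. The set $\Sigma_I$ is semialgebraic of bounded complexity, has measure zero by Sard's theorem, and has diameter at most $c\rho$.

Suppose that, for every $I$, the point $z_I$ is at maximum-norm distance greater than $3\ell$ from $\Sigma_I$. We show that $K$ is good.

Let $s\in K$ satisfy $\alpha\le\tilde g_z(s)\le3\ell$, and let $I$ index the terms attaining the maximum. Then $\tilde W_I(s)\notin\Sigma_I$. So some vector tangent to the open face containing $s$ strictly decreases all these terms. Near $s$, the same vector is tangent to every face and strictly decreases $\tilde g_z$.

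A partition of unity now gives a smooth vector field tangent to all faces of $K$. Along it, $\tilde g_z$ never increases, and it decreases at a uniformly positive rate on $\{\alpha\le\tilde g_z\le3\ell\}$. For each face $\sigma$, the flow preserves $\tilde U_{3\ell}\cap\sigma$ and $\tilde U_\alpha\cap\sigma$, and it carries the first set into the second in finite time. Thus $K$ is good.

If $K$ is bad, then some $z_I$ is within $3\ell$ of $\Sigma_I$, which confines it to a set of volume at most $c\ell\rho^{|I|-1}$. Also $\tilde U_{3\ell}\cap K\neq\emptyset$, which confines each of $z_1,\dots,z_{m-1}$ to an interval of length $c\rho$. The resulting volume in $\Pi$ is at most $c\ell\rho^{m-1}$ if $m\in I$, and at most $c\ell\rho^{m-2}$ if $m\notin I$.

*Step 4: Summation.* There are $\rho^{-m-k}$ cubes. The last term of (9) therefore has a measurable majorant with integral at most
$$c\,\ell\rho^{-k-2}\le c\,\ell^{\,1-(k+2)/r}.$$
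Apply (9) to $\ell,2\ell,4\ell,\dots$ until $\ell_0$ is passed. The exponent is positive, so the sum is bounded independently of $\ell$. $\square$

### 7.2 The Error Bound and Stability

**Theorem 7.1 (Mean Error Bound for Underdetermined Systems)** *Let $G:D\to\mathbb R^m$ and $h:D\to[0,1]$ have $C^r$ norms at most $L$, where $r>k+2$. Then $V=V(G,h;\cdot)$ satisfies*
$$\int_{\mathbb R^m}(V-V^-_\varepsilon)\,d\eta\le c(m,k,r,L)\,\varepsilon,\qquad0<\varepsilon\le1 .$$

**Proof.** Let
$$\Delta(\eta,\tau)=\min_{s\in D}\max\{|G(s)-\eta|_\infty,\ h(s)-\tau\}.$$
This is the maximum-norm distance to the closed set $\{(G(s),\tau)\mid s\in D,\ \tau\ge h(s)\}$. If $V^-_\varepsilon(\eta)\le\tau<V(\eta)$, then $0<\Delta(\eta,\tau)\le\varepsilon$. By summing over $t=\varepsilon/2,\varepsilon/4,\dots$, it suffices to show that
$$A_t=\{a\in\mathbb R^m\times[0,1]\mid t<\Delta(a)\le2t\}$$
has volume at most $ct$ for $t\le1/2$.

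For $a\in A_t$, there is $u\in(t/2)\mathbb Z^{m+1}$ with $|u|_\infty\le2t$ and $\Delta(a+u)\le t/2$. Move from $a_0=a$ to $a_{m+1}=a+u$ by changing coordinate $j$ at step $j$. Put $\ell_j=t-jt/(2m+2)$. There is a first index $j\ge1$ with $\Delta(a_j)\le\ell_j$, and then $a_j$ belongs to the bounded set
$$Y_j=\{a\in\mathbb R^m\times[-1,2]\mid\Delta(a)\le\ell_j,\ \Delta(a+ve_j)>\ell_{j-1}\text{ for some }|v|\le2t\}.$$
There are $9^{m+1}$ choices of $u$, so $\operatorname{vol}A_t\le9^{m+1}\sum_j\operatorname{vol}Y_j$.

Consider a line parallel to $e_j$. Each point of $Y_j$ on it is within $2t$ of an endpoint of a component of the section of $\{\Delta\le\ell_{j-1}\}$, and that component meets $\{\Delta\le\ell_j\}$. We count such components. For $j=m+1$ there is at most one, since $\Delta$ is nonincreasing in $\tau$.

For $j\le m$, let $W=((G_i)_{i\ne j},h)$, and let $z$ consist of the fixed coordinates of the line. The section of $\{\Delta\le\ell\}$ is $G_j(U_\ell)+[-\ell,\ell]$. Put $b=1+1/(2m+2)$, so that $b\ell_j\le\ell_{j-1}$. Each component being counted contains $G_j(s)$ for some $s\in U_{\ell_j}$. It then contains the image under $G_j$ of the whole component of $U_{b\ell_j}$ through $s$. There are thus at most $\nu_z(\ell_j,b\ell_j)$ of them.

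The section of $Y_j$ has length at most $4t$ times the count. Lemma 7.1 and Fubini's theorem give $\operatorname{vol}Y_j\le ct$. $\square$

Now let $F$ and $f$ also depend on a recourse decision $w\in[0,1]^k$. Let $\varphi(x,\omega)$ be the minimum of $f$ over the pairs $(y,w)$ with $\eta-F(x,y,w,\xi)\in N_C(y)$.

**Assumption B**

- (B1) Conditions (A1) and (A4) hold. For each $(x,\omega)\in X^+\times\Omega$, feasible pairs exist, and all of them have $|y|\le R$.
- (B2) For $x\in X^+$, $\xi\in\Xi$ and $(y,w,\eta)\in(R+1)\mathbb B\times[0,1]^k\times\mathbb R^m$, the functions $F$ and $f$ are Lipschitz. They are uniformly bounded in $C^r$ as functions of $(y,w,\eta)$.

**Theorem 7.2 (Stability with Recourse)** *Let Assumption B hold with $r>k+2$. Then $\Phi_P$ is Lipschitz, and $\Phi_Q\ge\Phi_P-c\,d(P,Q)$ for every $Q$. If $Q$ also satisfies (A4), then $|\Phi_Q-\Phi_P|\le c\,d(P,Q)$. Theorems 4.2(a) and 6.1(b) remain valid.*

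**Proof.** Define $o^-_\varepsilon$ like $o_\varepsilon$, but with $\varphi(x,\omega)-\varphi(x',\omega')$ in place of its absolute value. By Lemma 2.1, formula (1) holds with uniformly $C^r$ functions of $(s,w)\in D$. As in Theorem 3.2,
$$o^-_\varepsilon\le c_1\varepsilon+\sum_j(V_j-V^-_{j,c_1\varepsilon}),$$
so Theorem 7.1 gives $\int_Eo^-_\varepsilon\,d\eta\le c\varepsilon$. The coupling in Theorem 4.1 yields the one-sided inequality, and exchanging $P$ and $Q$ yields the two-sided one.

For $\varepsilon=|x-x'|$, we have $|\varphi(x,\omega)-\varphi(x',\omega)|\le o^-_\varepsilon(x,\omega)+o^-_\varepsilon(x',\omega)$. Hence
$$\int_E|\varphi(x,\omega)-\varphi(x',\omega)|\,d\eta\le c|x-x'| .$$
This makes $\Phi_P$ Lipschitz. It is also the only consequence of Theorem 3.2 used in Theorems 4.2(a) and 6.1(b). $\square$

## 8 Sharpness of the Smoothness Assumptions

**Theorem 8.1 (Failure below the Threshold)** *Let $m\ge2$, $k\ge0$ and $1\le r<k+2$. There is a model satisfying Assumption B with this $r$, with $f\in C^\infty$ and $P$ uniform on a cube, for which $\Phi_P$ is not Lipschitz. Moreover, for a fixed $x$, the ratio $(\Phi_P(x)-\Phi_Q(x))/d(P,Q)$ is unbounded above over measures $Q$ with uniformly bounded densities.*

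**Proof.** It suffices to take $m=2$, since equations $y_i=\eta_i$ can be appended. Choose cubes $K_i\subset[0,1]^{k+2}$ with disjoint interiors, corners $z_i$ and sides $\rho_i$, such that $\sum_i\rho_i^r=\infty$. Since $r<k+2$, this can be done by taking infinitely many disjoint slabs and subdividing each finely enough.

Let $\zeta$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and equal to 1 on $[\frac13,\frac23]$. The image of
$$\psi(z)=\zeta(z_1)\cdots\zeta(z_{k+2})\,(1,\sin6\pi z_2)$$
is the triangle with vertices $0$ and $(1,\pm1)$. Uniformly bounded linear maps $M_i$ carry it onto $T_i=\operatorname{conv}\{0,(4^{-i},1),(2\cdot4^{-i},1)\}$, $i\ge1$. Put
$$G_0(z)=\sum_i\rho_i^rM_i\psi\big((z-z_i)/\rho_i\big).$$
The terms have disjoint supports and uniformly bounded $C^r$ norms, and $\rho_i\to0$. Hence $G_0\in C^r$. Its image is $A=\bigcup_i\rho_i^rT_i\subseteq[0,1]^2$.

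Away from the origin, each of these triangles is separated from all the others. For small $x>0$, the set $(A+xe_1)\setminus A$ therefore contains a strip of area $x\rho_i^r/2$ along the upper half of the right edge of $\rho_i^rT_i$. Any fixed finite number of these strips are disjoint for small $x$. Thus
$$\operatorname{vol}\big((A+xe_1)\setminus A\big)/x\to\infty\qquad(x\downarrow0).\tag{10}$$

Choose smooth functions $\chi,\vartheta,f$ of $y\in\mathbb R^2$, with values in $[0,1]$, as follows:

- $\chi=1$ on $[2,3]\times[0,1]$, and its support lies in $(1,4)\times(-1,2)$;
- $\vartheta=0$ for $|y|\le6$, and $\vartheta=1$ for $|y|\ge7$;
- $f=0$ for $|y|\le5$, and $f=1$ for $|y|\ge6$.

Let $C=\mathbb R^2$, $X=[0,1]$, $E=[-3,3]^2$ and
$$F(x,y,w)=G_0(y,w)+G_0(y-2e_1,w)+x\chi(y)e_1+\vartheta(y)y .$$
Every $\eta\in E$ has a solution with cost 1, and all solutions have $|y|\le7$. If $\eta_2\ne0$, a cheaper solution exists exactly when $\eta\in A\cup(A+xe_1)$, and its cost is 0. Hence
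$$\Phi_P(x)=1-\operatorname{vol}\big(A\cup(A+xe_1)\big)/36,$$
which is not Lipschitz by (10).

Finally, obtain $Q$ from $P$ by translating the mass on $(A+xe_1)\setminus A$ by $-xe_1$. Its density is at most $1/18$, we have $d(P,Q)\le x$, and $\Phi_Q(0)=\Phi_P(x)$. Apply (10) again. $\square$

For $k=0$, this shows that the Lipschitz condition on $\nabla_yF$ in (A3) cannot be replaced by any Hölder condition with exponent below one.

## 9 Summary, Conclusions and Future Research

Under Assumption A, an SMPEC is robust at a linear rate without monotonicity or uniqueness of the equilibrium. The reason is an error bound that holds in the mean for every square $C^{1,1}$ system, although it may fail at individual right-hand sides. The results complement those of [2], which need no density, whereas we need noise in every lower-level equation. Our constants grow at least exponentially with $m$.

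With $k$ recourse variables, we proved a one-sided bound for $r>k+2$ and showed that, for $m\ge2$, it fails for $r<k+2$. For $k\ge1$ we have not settled the endpoint $r=k+2$, nor whether the two-sided bound holds. The latter would extend Theorem 4.1 to recourse models with arbitrary perturbed distributions.
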